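# Differentially private estimation with high probability: the price of confidence is a two-point modulus

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a black-box mechanism that turns a differentially private estimator that is accurate with constant probability into one with optimal deviations. Consider an affine parameter of a convex model, with values in any separable normed space. We prove that its $\varepsilon$-private minimax error at failure probability $\tau$ equals, up to universal constants, the minimax error at failure probability $1/2$ plus a two-point modulus evaluated at $\log(1/\tau)/n$. One estimator attains this bound for all $\tau$ at once. The result extends to $(\varepsilon,\delta)$-privacy when $\delta\le\varepsilon\tau$, up to a polynomial change of $\delta$, and it is false without privacy. The mechanism also applies to heavy-tailed means in any norm, with no bound on the data or on the mean, to density estimation and to risk minimization.

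**Keywords:** Differential privacy, minimax quantiles, sub-Gaussian deviations, modulus of continuity, reverse hypercontractivity.

## 1 Introduction

Differential privacy [13] requires the law of an estimator to be almost unchanged when one observation is replaced. Minimax rates under this constraint are known for many problems, usually in expectation or with constant probability. The optimal dependence on the failure probability $\tau$ is less well understood.

Avella-Medina and Brunel [3] studied this dependence for the univariate median and mean, building on the propose-test-release method of Dwork and Lei [12]. Sharper bounds have since been proved for the median [27] and for Euclidean means [16, 19]. The reductions in [2, 17] give high probability bounds more broadly. They need an estimator that resists about $(d+\log(1/\tau))/\varepsilon$ corruptions in dimension $d$, and need not preserve the optimal private rate. A common general remedy is still to aggregate runs on $\log(1/\tau)$ disjoint blocks, as in [1, 28], which multiplies the sample size by $\log(1/\tau)$.

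This paper determines the cost of confidence for a large class of problems at once, including problems whose private rate is unknown.

### 1.1 Motivation

Write $t=\log(1/\tau)$. The mean of a random vector with covariance $\Sigma$ can be estimated, with probability $1-\tau$, to within a constant times
$$\sqrt{\operatorname{tr}(\Sigma)/n}+\sqrt{\|\Sigma\|\,t/n},$$
see [23]. The first term is the error at constant confidence. The second is the distance between two means that cannot be told apart with error probability $\tau$. Dimension and confidence contribute additively, whereas block aggregation multiplies them. Ma, Verchand and Samworth [24] found such a decomposition in several non-private examples, and private lower bounds on error quantiles appear in [8].

The remainder terms in [3] have a suboptimal dependence on $\varepsilon$, and the authors suggested that high confidence might be partly responsible. They also called for general methods that give optimal private concentration bounds in multivariate problems. This leads to our question: under privacy, can high confidence cost more than the hardest test between two distributions?

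### 1.2 Our contributions

- We show that the answer is no for every affine parameter of a dominated convex model, in every norm (Theorem 5). Under pure privacy, one estimator is optimal at all confidence levels. For real-valued parameters, two-point moduli are known to govern the minimax rate without privacy [11, 18] and under local privacy [26]. They do not govern the rate in high dimension, but under privacy they still govern its dependence on $\tau$.

- The proof is a black-box mechanism that uses $20$ times the sample of a given private estimator, plus the sample needed for one pairwise test. It rests on a reverse hypercontractive inequality: on all but a $\tau$ fraction of samples, a private estimator run on a random subsample succeeds with probability of order at least $\tau$ (Theorem 2).

- We obtain optimal deviation terms for heavy-tailed, unbounded means in any norm (Theorem 6). We also remove the multiplicative $\log(1/\tau)$ from private density estimation and proper risk minimization (Theorem 7).

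- We show that the decomposition is a consequence of privacy. It fails without privacy, and it fails when $\log(1/\tau)$ is much larger than $\log(1/\delta)$ (Theorem 8).

## 2 Preliminaries

### 2.1 Definitions

Throughout, $\varepsilon\in(0,1]$, $\delta\in[0,1)$, $\tau\in(0,1)$ and $t=\log(1/\tau)$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Two data sets in $\mathcal X^n$ are neighbors if they differ in at most one entry.

**Definition 1.** A randomized estimator $\tilde\theta$ is $(\varepsilon,\delta)$-differentially private (DP) if, for all neighbors $z,z'$ and all measurable sets $O$,
$$\mathbb P[\tilde\theta(z)\in O]\le e^\varepsilon\,\mathbb P[\tilde\theta(z')\in O]+\delta .$$

Let $\mathcal P$ be a set of distributions on $\mathcal X$, and let $\theta$ map $\mathcal P$ to a separable normed space.

**Definition 2.** An estimator based on $n$ i.i.d. observations has radius $\rho$ at level $\tau$ if $\mathbb P_P[\|\tilde\theta-\theta(P)\|>\rho]\le\tau$ for all $P\in\mathcal P$. The infimum of such $\rho$ over $(\varepsilon,\delta)$-DP estimators is denoted by $R_{\varepsilon,\delta}(n,\tau)$.

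**Definition 3.** For $P,Q$ with densities $p,q$ with respect to a common measure, let
$$\Delta_\varepsilon(P,Q)=\int\min\Big\{\frac{(p-q)^2}{p+q},\ \varepsilon|p-q|\Big\}.$$
The two-point modulus is
$$\omega_\varepsilon(u)=\sup\{\|\theta(P)-\theta(Q)\|:\ P,Q\in\mathcal P,\ \Delta_\varepsilon(P,Q)\le u\}.$$

**Example 1.** Let $\theta(P)=p$, with the $L^1$ norm. Split the integral according to which term attains the minimum, and apply the Cauchy–Schwarz inequality to the first part. This gives $\omega_\varepsilon(u)\le\sqrt{2u}+u/\varepsilon$.

### 2.2 Private tests

The quantity $1/\Delta_\varepsilon(P,Q)$ is a convenient form of the sample complexity of privately testing $P$ against $Q$, which was determined by Canonne et al. [10]. We need two variants of their result. The second uses the classical idea of testing between convex sets [7, 21], in the saddle-point form of [18].

**Lemma 1.** In any model, if $\tau\le1/8$ and $\delta\le\varepsilon\tau$, then $R_{\varepsilon,\delta}(n,\tau)\ge\frac12\,\omega_\varepsilon\big(t/(16n)\big)$.

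**Lemma 2.** Let $\mathcal A,\mathcal B$ be nonempty convex sets of distributions dominated by a $\sigma$-finite measure. Suppose that $\Delta_\varepsilon(P,Q)\ge u$ for all $P\in\mathcal A$ and $Q\in\mathcal B$. Then there is a measurable $\varphi$ with $|\varphi|\le\varepsilon/4$ such that
$$\mathbb E_Pe^{\varphi}\le1\quad\text{for all }P\in\mathcal A,\qquad \mathbb E_Qe^{-\varphi}\le e^{-u/10}\quad\text{for all }Q\in\mathcal B .$$

## 3 Propose, test, release with repeated proposals

Let $\tilde\theta_0$ be a randomized *base estimator* that uses $k$ observations and takes values in a measurable space $\Theta$. Split $20k+m$ observations into a $k\times20$ array $x$ and a vector $y\in\mathcal X^m$, where $m\ge1$. To make a *proposal*, pick one entry from each row of $x$, uniformly and independently, and run $\tilde\theta_0$ on these $k$ entries. Let $\pi_x$ be the law of a proposal given $x$.

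Proposals are compared through functions $\varphi_{a,b}:\mathcal X\to[-\varepsilon/4,\varepsilon/4]$, jointly measurable in $a,b\in\Theta$ and the observation. Large values are evidence for $b$ and against $a$. For $\Lambda>1$, set
$$S_y(a,b)=\min\Big\{\Lambda,\ \max\Big\{1,\ \exp\sum_{i=1}^m\varphi_{a,b}(y_i)\Big\}\Big\}.$$
The estimator $\tilde\theta$ is the output of the following procedure.

1. **Propose.** Draw $a\sim\pi_x$.
2. **Release.** With probability $1/\Lambda$, output $a$ and stop.
3. **Test.** Otherwise draw $b\sim\pi_x$. With probability $(S_y(a,b)-1)/(\Lambda-1)$, discard $a$ and return to step 1. If $a$ is not discarded, return to step 2.

Only the output is published. In contrast with [3, 12], the test concerns accuracy rather than sensitivity, and the procedure always replies.

Geometric stopping comes from the private selection method of Liu and Talwar [22], where each candidate has its own score. Here only pairwise comparisons are available. The law of $\tilde\theta$ resembles the test-based posteriors of Baraud and Birgé [4, 5], with the data-dependent law $\pi_x$ in place of a prior.

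**Theorem 1 (Privacy).** If $\tilde\theta_0$ is $(\varepsilon,\delta_0)$-DP, then $\tilde\theta$ is $(\varepsilon,\Lambda\delta_0)$-DP. It calls $\tilde\theta_0$ at most $2\Lambda$ times in expectation.

All proposals reuse the same data, so an unlucky array could conceivably make all of them inaccurate. Privacy rules this out.

**Theorem 2 (Good proposals).** Let $\tilde\theta_0$ be $(\varepsilon,\delta_0)$-DP. Suppose that, on $k$ i.i.d. observations from $P$, it falls in a set $G$ with probability at least $p_0>0$. If the array $X$ has i.i.d. entries with law $P$, then
$$\mathbb E\Big[\frac1{\pi_X(G)+\delta_0}\Big]\le\frac1{p_0^2}.$$

By Markov's inequality, $\pi_X(G)\ge p_0^2\tau-\delta_0$ with probability at least $1-\tau$, whatever the value of $k$. This is a reverse hypercontractive inequality in the sense of [9, 25], and we use the same tensorization argument. In those works, coordinates are resampled from $P$. Our mechanism does not know $P$ and can only subsample. For that operation the inequality fails for general estimators, but holds for private ones.

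For a target $\delta$, define the *standard tuning* by
$$\delta_0=\delta':=10^{-4}\delta^3,\qquad \Lambda=10^4/\delta^2\ \text{ if }\delta>0,\qquad\Lambda=e^m\ \text{ if }\delta=0 .$$
With this tuning, $\tilde\theta$ is $(\varepsilon,\delta)$-DP.

**Theorem 3 (Deviations).** In the setting of Theorem 2, let all $20k+m$ observations be i.i.d. with law $P$. Suppose that $B\subseteq\Theta$ and $u\ge0$ satisfy
$$\mathbb E_Pe^{\varphi_{a,b}}\le1\quad(a\in G,\ b\in\Theta),\qquad\mathbb E_Pe^{-\varphi_{a,b}}\le e^{-u}\quad(a\in B,\ b\in G).\tag{1}$$
Then
$$\mathbb P[\tilde\theta\in B]\le p_0^{-2}\Big(\sqrt{2(e^{-mu}+1/\Lambda)}+\delta_0\Big).\tag{2}$$
With the standard tuning,
$$\mathbb P[\tilde\theta\in B]\le p_0^{-2}\big(2e^{-mu/2}+\delta/50\big),\tag{3}$$
which is at most $\tau$ whenever $p_0\ge1/4$, $\delta\le\tau\le1/8$ and $mu\ge6t$.

No dimension or entropy of $\Theta$ appears in these bounds. If only one level $\tau$ is needed, (2) allows $\Lambda=10^4/\tau^2$ and $\delta_0=\delta/\Lambda$. The procedure then makes $O(\tau^{-2})$ calls to the base estimator in expectation.

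## 4 Optimal deviations

### 4.1 Affine parameters of convex models

**Assumption 1.** The model $\mathcal P$ is convex and dominated by a $\sigma$-finite measure, and $\theta$ is affine.

Examples include means and second moment matrices under convex moment constraints, vectors of linear queries, densities in smoothness balls, and mixing distributions in deconvolution.

Under this assumption,
$$\omega_\varepsilon(\lambda u)\le\lambda\,\omega_\varepsilon(u)\quad(\lambda\ge1),\qquad\omega_\varepsilon(2)=\operatorname{diam}\theta(\mathcal P).\tag{4}$$
Indeed, replacing $Q$ by $P+(Q-P)/\lambda$ divides $\theta(Q)-\theta(P)$ by $\lambda$, and divides both terms in the integrand of $\Delta_\varepsilon$ by at least $\lambda$. The second claim holds because $\Delta_\varepsilon\le2$.

**Theorem 4.** Let Assumption 1 hold, let $r>0$, and let $\tilde\theta_0$ be $(\varepsilon,\delta')$-DP on $k$ observations. There is an $(\varepsilon,\delta)$-DP estimator $\tilde\theta$ on $20k+m$ observations with the following property. If $P\in\mathcal P$ and $\mathbb P_P[\|\tilde\theta_0-\theta(P)\|\le r]\ge1/4$, then for every $\tau\in[\delta,1/8]$, with probability at least $1-\tau$,
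$$\|\tilde\theta-\theta(P)\|\le9r+\omega_\varepsilon(60t/m).$$

The base estimator need only be accurate at the true $P$. It may therefore exploit nonconvex structure, such as sparsity. Applying Theorem 4 to a minimax estimator gives our main result.

**Theorem 5.** Let Assumption 1 hold, and let $n\ge1$ and $\tau\le1/8$.

1. Under pure privacy,
$$R_{\varepsilon,0}(n,\tau)\ \asymp\ R_{\varepsilon,0}(n,1/2)+\omega_\varepsilon(t/n)\ \asymp\ R_{\varepsilon,0}(n,1-\tau)+\omega_\varepsilon(t/n).$$
2. If $\delta\le\varepsilon\tau$, then
$$c\big(R_{\varepsilon,\delta}(n,1/2)+\omega_\varepsilon(t/n)\big)\le R_{\varepsilon,\delta}(n,\tau)\le C\big(R_{\varepsilon,\delta'}(n,1/2)+\omega_\varepsilon(t/n)\big).$$
3. For every $\delta$ and every $\rho>R_{\varepsilon,\delta'}(n,1/2)$, a single $(\varepsilon,\delta)$-DP estimator has radius $C(\rho+\omega_\varepsilon(t/n))$ at all levels $\tau\in[\delta,1/8]$ simultaneously.

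The last expression in part 1 is a strong converse. As long as $\omega_\varepsilon(t/n)$ is small compared with $R_{\varepsilon,0}(n,1/2)$, asking only for *success* probability $e^{-t}$ does not improve the minimax rate. In part 2, passing from $\delta$ to $\delta'$ changes $\log(1/\delta)$ by a constant factor.

### 4.2 Mean estimation

Let the data lie in a nonzero separable Banach space. Fix $\kappa\ge2$ and $\sigma>0$. Let $\mathcal P_\kappa$ contain all distributions with a mean $\mu$ such that $\mathbb E|v(X-\mu)|^\kappa\le\sigma^\kappa$ for every linear functional $v$ of norm at most $1$. The mean is unrestricted. This model is not convex, but explicit comparisons are available.

**Theorem 6.** Let $r>0$ and let $\tilde\theta_0$ be $(\varepsilon,\delta')$-DP on $k$ observations. There is an $(\varepsilon,\delta)$-DP estimator $\tilde\mu$ on $20k+m$ observations with the following property. If $P\in\mathcal P_\kappa$ and $\mathbb P_P[\|\tilde\theta_0-\mu\|\le r]\ge1/4$, then for every $\tau\in[\delta,1/8]$ with $t\le\varepsilon m/288$, with probability at least $1-\tau$,
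$$\|\tilde\mu-\mu\|\le4r+C\sigma\Big(\sqrt{\frac tm}+\Big(\frac t{\varepsilon m}\Big)^{1-1/\kappa}\Big).$$
Conversely, if $\tau\le1/8$, $\delta\le\varepsilon\tau$ and $t\le\varepsilon n$, then over $\mathcal P_\kappa$,
$$R_{\varepsilon,\delta}(n,\tau)\ge c\sigma\Big(\sqrt{\frac tn}+\Big(\frac t{\varepsilon n}\Big)^{1-1/\kappa}\Big).$$

Thus, in any dimension and any norm, confidence costs only what it costs on the real line.

For $\kappa=3$, the deviation term is the sub-Gaussian term plus $\sigma(t/(\varepsilon n))^{2/3}$. The univariate bound of [3] assumes a density and has a remainder of order $\varepsilon^{-2}n^{-2/3}$. Its larger power of $1/\varepsilon$ is therefore not a price of confidence.

### 4.3 Density estimation and risk minimization

**Theorem 7.** Let $0<\alpha\le1/2$ and $\tau\in[\delta,1/8]$. Measure the error of an output $a$ in one of two ways:

1. by $\|a-p\|_1$, where $p$ is the Lebesgue density of the data on $\mathbb R^d$;
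2. by $\mathbb E_P\ell(a,X)-\inf_{b\in\Theta}\mathbb E_P\ell(b,X)$, for a measurable loss $\ell:\Theta\times\mathcal X\to[0,1]$.

Suppose that, over some class of distributions, an $(\varepsilon,\delta')$-DP estimator on $k$ observations has error at most $\alpha$ with probability at least $1/4$. Then, over the same class, some $(\varepsilon,\delta)$-DP estimator has error at most $10\alpha$ with probability at least $1-\tau$, using at most
$$20k+C\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\Big)\log\frac1\tau$$
observations.

No convexity or uniform convergence is assumed here.

### 4.4 The role of privacy

For $\varepsilon=1$, the divergence $\Delta_1$ is equivalent to the squared Hellinger distance. Hence $\omega_1$ is the usual non-private modulus.

**Theorem 8.** Let $K\ge2$ be an integer and let $0<\delta\le1/8$. There are a model on a finite space satisfying Assumption 1, a sample size $n$ and a level $\tau\ge\delta^{5K^3}$ such that
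$$R_{1,\delta}(n,1/2)+\omega_1(t/n)\le C/\sqrt K,$$
while no estimator, private or not, has radius less than $1/4$ at level $\tau$.

The non-private analogue of Theorem 5 is therefore false. The example also shows that, with fixed constants, an $(\varepsilon,\delta_0)$-DP base estimator can be amplified in general only up to $\log(1/\tau)=O(\log(1/\delta_0))$. This is the range that our mechanism covers.

## 5 Conclusion

For affine parameters of convex models, pure private estimation with high probability reduces to two separate calculations: the rate at constant confidence and a two-point modulus. A single black-box mechanism combines them optimally, and it also handles approximate privacy and unbounded location parameters.

Three limitations remain. The mechanism needs an upper bound $r$ on the error of the base estimator. Its number of calls is polynomial in $1/\tau$ rather than in $\log(1/\tau)$. Finally, under approximate privacy, our upper and lower bounds involve $\delta'$ and $\delta$ respectively.

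## 6 Proofs

We repeatedly use $e^s\le1+s+s^2$ for $|s|\le1$. We say that a positive function on $\mathcal X^n$ has *ratio* $\beta$ if its values at any two neighbors differ by a factor of at most $\beta$. Averages of such functions have ratio $\beta$ as well.

### 6.1 Proof of Lemma 1

Write $\Delta=\Delta_\varepsilon(P,Q)$. We first show that every $W$ on $\mathcal X^n$ with ratio $e^{\varepsilon/2}$ satisfies
$$(\mathbb E_{P^n}W)^2\le e^{8n\Delta}\,\mathbb E_{Q^n}W^2.\tag{5}$$

Let $n=1$. Normalize so that $\mathbb E_QW=1$, and put $V=W-1$. Then $|V|\le\varepsilon\le1$, and $v:=\mathbb E_QV^2\le1$. Where $p\le3q$ and $q>0$,
$$|V||p-q|\le\frac{V^2q}4+\frac{(p-q)^2}q\le\frac{V^2q}4+\frac{4(p-q)^2}{p+q}.$$
Where $p>3q$, we have $|V||p-q|\le|p-q|\le2(p-q)^2/(p+q)$. Everywhere, $|V||p-q|\le\varepsilon|p-q|$. Hence
$$\mathbb E_PW=1+\int V(p-q)\le1+v/4+4\Delta .$$
It follows that $(\mathbb E_PW)^2\le e^{v/2+8\Delta}\le e^{8\Delta}(1+v)$, which is (5) for $n=1$. For larger $n$, apply this case to $z\mapsto\mathbb E_{P^{n-1}}W(\cdot,z)$, and then apply the induction hypothesis for each $z$.

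Now suppose that an $(\varepsilon,\delta)$-DP estimator has radius $\rho<\frac12\omega_\varepsilon(t/(16n))$ at level $\tau$. Choose $P,Q$ with $\Delta\le t/(16n)$ and $\|\theta(P)-\theta(Q)\|>2\rho$. The function
$$f(z)=\mathbb P[\|\tilde\theta(z)-\theta(P)\|\le\rho]+\frac{\delta}{e^\varepsilon-1}$$
is positive and has ratio $e^\varepsilon$. Moreover $\mathbb E_{P^n}\sqrt f\ge1-\tau$ and $\mathbb E_{Q^n}f\le2\tau$. Applying (5) to $\sqrt f$ gives $(1-\tau)^2\le2\sqrt\tau$, which is false for $\tau\le1/8$. ∎

### 6.2 Proof of Lemma 2

Let $\Psi=\{\psi\in L^\infty:|\psi|\le\varepsilon/8\}$. This set is convex and weak-* compact. Define
$$H(\psi;P,Q)=\mathbb E_Q[\psi-\psi^2]-\mathbb E_P[\psi+\psi^2].$$
This function is affine in $(P,Q)$ and concave in $\psi$. It is weak-* upper semicontinuous in $\psi$, because $\int\psi^2(p+q)=\sup_{\chi\in\Psi}\int(2\chi\psi-\chi^2)(p+q)$.

For a given pair $(P,Q)$, the choice
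$$\psi=\frac18\operatorname{sign}(q-p)\min\Big\{\frac{|q-p|}{p+q},\varepsilon\Big\}$$
gives $H\ge(\frac18-\frac1{64})\Delta_\varepsilon(P,Q)\ge u/10$.

Fan's minimax theorem [15] states that $\max\inf=\inf\max$ for a function that is concave and upper semicontinuous in the maximizing variable, which ranges over a compact convex set, and convex in the minimizing variable. Hence a single $\psi\in\Psi$ satisfies $H\ge u/10$ on all of $\mathcal A\times\mathcal B$.

Let $h=\sup_{P\in\mathcal A}\mathbb E_P[\psi+\psi^2]$. Then $\mathbb E_Q[\psi-\psi^2]\ge h+u/10$ for all $Q\in\mathcal B$, and consequently $|h|\le\varepsilon/8$. The function $\varphi=\psi-h$ satisfies $|\varphi|\le\varepsilon/4$ and
$$\mathbb E_Pe^\varphi\le e^{-h}(1+h)\le1,\qquad\mathbb E_Qe^{-\varphi}\le e^h(1-h-u/10)\le e^{-u/10}.\qquad∎$$

### 6.3 Proof of Theorem 1

The number of visits to step 2 is geometric with mean $\Lambda$, and each visit accounts for at most two calls.

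*The output law.* Put $I(a)=\int S_y(a,b)\,\pi_x(db)\in[1,\Lambda]$. A proposed value $a$ is released before it is discarded with probability
$$\frac{1/\Lambda}{1/\Lambda+(1-1/\Lambda)(I(a)-1)/(\Lambda-1)}=\frac1{I(a)}.$$
Given the data, the output therefore has law
$$\nu(da)=\frac{\pi_x(da)}{Z\,I(a)},\qquad Z=\int\frac{d\pi_x}I\ge\frac1\Lambda.\tag{6}$$

*Changing an entry of $y$.* This multiplies $S_y$, $I$ and $Z$ by factors in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. Hence $\nu$ changes by a factor of at most $e^\varepsilon$.

*Changing an entry of $x$.* Let $x'$ be obtained by replacing an entry $z$ of row $i$ by $z'$. We start with the usual subsampling bound [20]. Fix a set $O$. Let $g(w)$ be the probability that a proposal falls in $O$ when row $i$ supplies the value $w$.

The probability $\pi_{x'}(O)$ is an average of values of $g$, so $g(z)\le e^\varepsilon\pi_{x'}(O)+\delta_0$. Also $g(z')\ge e^{-\varepsilon}(g(z)-\delta_0)$. Thus
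$$20\big(\pi_x(O)-\pi_{x'}(O)\big)=g(z)-g(z')\le(1-e^{-\varepsilon})g(z)+e^{-\varepsilon}\delta_0\le(e^\varepsilon-1)\pi_{x'}(O)+\delta_0 .$$
Integrating over level sets and using $e^\varepsilon-1\le2\varepsilon$, we obtain for $0\le\psi\le A$
$$\int\psi\,d\pi_x\le(1+\varepsilon/10)\int\psi\,d\pi_{x'}+A\delta_0/20.\tag{7}$$
The same bound holds with $x$ and $x'$ exchanged.

Let primes refer to $x'$, and put $\eta=\Lambda\delta_0/20$ and $\beta=1+\varepsilon/10+\eta$. Since $I\ge1$, inequality (7) gives $I'\le\beta I$. Applying (7) again, and using $Z'\ge1/\Lambda$,
$$Z\nu(O)\le\beta\int_O\frac{d\pi_x}{I'}\le\beta Z'\big[(1+\varepsilon/10)\nu'(O)+\eta\big].$$
Taking $O=\Theta$ and exchanging $x$ and $x'$ shows that $Z'\le\beta^2Z$. Therefore
$$\nu(O)\le\beta^3\big[(1+\varepsilon/10)\nu'(O)+\eta\big].$$
Finally, $\beta\le e^{\varepsilon/10}(1+\eta)$ and $(1+\eta)^{-3}\ge1-3\eta$, so
$$\nu(O)-3\eta\le e^{2\varepsilon/5}\nu'(O)+2\eta .$$
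Since $5\eta\le\Lambda\delta_0$, the theorem follows. ∎

### 6.4 Proof of Theorem 2

**Lemma 3.** Let $f:\mathcal X^k\to(0,\infty)$ have ratio $e$. For a $k\times20$ array $x$, let $F(x)$ be the average of $f$ over the $20^k$ ways of choosing one entry per row. If the entries of $X$ are i.i.d. with law $P$, then
$$\mathbb E[1/F(X)]\le\big(\mathbb E_{P^k}\sqrt f\big)^{-2}.$$

*Proof.* Let $k=1$. Normalize so that $\mathbb E_Pf=1$, and let $v=\operatorname{Var}_Pf$. Both $f$ and $F$ take values in $[1/e,e]$. For $w>0$ we have the identities
$$\frac1w=1-(w-1)+\frac{(w-1)^2}w,\qquad\sqrt w=1+\frac{w-1}2-\frac{(w-1)^2}{2(1+\sqrt w)^2}.$$
They give
$$\mathbb E[1/F]\le1+\frac{ev}{20},\qquad\big(\mathbb E\sqrt f\big)^{-2}\ge\Big(1-\frac v{2(1+\sqrt e)^2}\Big)^{-2}\ge1+\frac v{(1+\sqrt e)^2}.$$
Since $e(1+\sqrt e)^2<20$, the claim holds for $k=1$.

For $k>1$, write $N(g)=(\mathbb E_{P^{k-1}}\sqrt g)^2$ and $H(z)=N(f(\cdot,z))$. The function $H$ has ratio $e$. The reverse Minkowski inequality with exponent $1/2$ states that $N(g_1+g_2)\ge N(g_1)+N(g_2)$ for nonnegative $g_1,g_2$.

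Condition on the last row, and apply the induction hypothesis to $\frac1{20}\sum_jf(\cdot,X_{kj})$, which has ratio $e$. This gives
$$\mathbb E\big[1/F(X)\,\big|\,X_{k1},\dots,X_{k,20}\big]\le\frac1{N\big(\frac1{20}\sum_jf(\cdot,X_{kj})\big)}\le\frac1{\frac1{20}\sum_jH(X_{kj})}.$$
By the case $k=1$, the expectation of the right side is at most $(\mathbb E_P\sqrt H)^{-2}=(\mathbb E_{P^k}\sqrt f)^{-2}$. ∎

Now take $f(z)=\mathbb P[\tilde\theta_0(z)\in G]+\delta_0$. For neighbors $z,z'$,
$$f(z)\le e\,\mathbb P[\tilde\theta_0(z')\in G]+2\delta_0\le ef(z').$$
Since $p_0>0$, this also shows that $f$ is positive everywhere. We have $F(x)=\pi_x(G)+\delta_0$ and $\mathbb E\sqrt f\ge p_0$. Lemma 3 proves the theorem. ∎

### 6.5 Proof of Theorem 3

Fix $x$ and suppose first that $g:=\pi_x(G)>0$. In the notation of (6), put
$$J=\int_GI\,d\pi_x,\qquad V=\int_B\frac{d\pi_x}I .$$
Let $\mathbb E_Y$ denote expectation over the $m$ test observations, which are independent of the array.

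For $a\in G$, the first condition in (1) gives $\mathbb E_YS_Y(a,b)\le2$ for every $b$. Hence $\mathbb E_YJ\le2g$.

For $a\in B$ and $b\in G$, the second condition gives $\mathbb E_Y[1/S_Y(a,b)]\le e^{-mu}+1/\Lambda$. By the Cauchy–Schwarz inequality,
$$\frac1{I(a)}\le\frac1{g^2}\int_G\frac{\pi_x(db)}{S_y(a,b)}.$$
Hence $\mathbb E_YV\le(e^{-mu}+1/\Lambda)/g$.

The Cauchy–Schwarz inequality also gives $Z\ge g^2/J$, so $\nu(B)=V/Z\le VJ/g^2$. Since $\nu(B)\le\sqrt{\nu(B)}$,
$$\mathbb E_Y\nu(B)\le\frac{\sqrt{\mathbb E_YV\ \mathbb E_YJ}}g\le\frac sg,\qquad s:=\sqrt{2(e^{-mu}+1/\Lambda)}.$$
Together with $\nu(B)\le1$, this yields
$$(g+\delta_0)\,\mathbb E_Y\nu(B)\le s+\delta_0,$$
which also holds when $g=0$. Dividing by $g+\delta_0$ and applying Theorem 2 proves (2).

For (3), suppose first that $\delta>0$. Then $\sqrt{2/\Lambda}+\delta'\le\delta/50$. If $\delta=0$, we may assume that $B$ is nonempty. Then (1) forces $u\le\varepsilon/4$, so $1/\Lambda\le e^{-mu}$. In both cases (3) follows from (2).

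Under the final conditions of the theorem, the right side of (3) is at most $32\tau^3+16\tau/50\le\tau$. ∎

### 6.6 Proof of Theorem 4

Let $\Theta$ be a countable dense subset of $\theta(\mathcal P)$. Replace the output of $\tilde\theta_0$ by the first element of $\Theta$ within distance $2r$ of it, or by a fixed element if there is none. This preserves privacy and turns an error of at most $r$ into an error of at most $3r$.

For $a\in\Theta$, the set $\mathcal P_a=\{Q\in\mathcal P:\|\theta(Q)-a\|\le3r\}$ is convex and nonempty. Let $u_{a,b}$ be the infimum of $\Delta_\varepsilon$ over $\mathcal P_a\times\mathcal P_b$. Let $\varphi_{a,b}$ be given by Lemma 2 for $\mathcal A=\mathcal P_a$, $\mathcal B=\mathcal P_b$ and $u=u_{a,b}$. Run the mechanism with the standard tuning. This construction depends on neither $P$ nor $\tau$.

Fix $P\in\mathcal P$ and $w>0$, and set
$$G=\{a:\|a-\theta(P)\|\le3r\},\qquad B=\{a:\|a-\theta(P)\|>9r+\omega_\varepsilon(w)\}.$$
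If $a\in G$, then $P\in\mathcal P_a$, so the first condition in (1) holds.

If $a\in B$ and $b\in G$, then $\|a-b\|>6r+\omega_\varepsilon(w)$. The parameters of any pair in $\mathcal P_a\times\mathcal P_b$ are then more than $\omega_\varepsilon(w)$ apart, so $u_{a,b}\ge w$. Since $P\in\mathcal P_b$, the second condition holds with $u=w/10$.

Thus, if $\mathbb P_P[\|\tilde\theta_0-\theta(P)\|\le r]\ge p_0$, Theorem 3 gives
$$\mathbb P_P\big[\|\tilde\theta-\theta(P)\|>9r+\omega_\varepsilon(w)\big]\le p_0^{-2}\big(2e^{-mw/20}+\delta/50\big).\tag{8}$$
Take $p_0=1/4$ and $w=60t/m$. ∎

### 6.7 Proof of Theorem 5

*Lower bounds.* The radius $R_{\varepsilon,\delta}(n,\tau)$ is nonincreasing in $\tau$. By Lemma 1 and (4), it is at least $\omega_\varepsilon(t/n)/32$ when $\delta\le\varepsilon\tau$. These two facts give all the lower bounds on $R_{\varepsilon,\delta}(n,\tau)$.

*Reducing the sample size of an estimator.* Let $n\ge80$, and put
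$$k=\lfloor n/40\rfloor,\qquad m=n-20k,\qquad\lambda=k/(8n).$$
Then $k\ge2$, $m\ge n/2$ and $\lambda\ge1/640$. Let $\tilde\theta_*$ be an $(\varepsilon,\delta')$-DP estimator on $n$ observations whose error is at most $\rho$ with probability at least $p_*$, for every distribution in $\mathcal P$. Fix $P_0\in\mathcal P$.

Given $k$ observations, fill $n$ slots as follows. Each slot independently requests a real observation with probability $\lambda$, and receives the next unused one if any remains. All other slots receive independent draws from $P_0$. Apply $\tilde\theta_*$ to the slots and output
$$\tilde\theta_0=\theta(P_0)+\big(\tilde\theta_*-\theta(P_0)\big)/\lambda .$$
Each observation fills at most one slot, chosen independently of the data. Hence $\tilde\theta_0$ is $(\varepsilon,\delta')$-DP.

There are more than $k$ requests with probability at most $\binom nk\lambda^k\le(e/8)^k\le e^{-k}$. Outside this event, the slots coincide with an i.i.d. sample from $(1-\lambda)P_0+\lambda P\in\mathcal P$. Since $\theta$ is affine,
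$$\mathbb P_P\big[\|\tilde\theta_0-\theta(P)\|\le640\rho\big]\ge p_*-e^{-k}.\tag{9}$$

*Part 3.* Let $n\ge80$ and take $p_*=1/2$. The right side of (9) is then at least $1/4$. Theorem 4 and (4) give radius $5760\rho+120\,\omega_\varepsilon(t/n)$ at every level $\tau\in[\delta,1/8]$.

If $n<80$, then $t>2$ and (4) give $\operatorname{diam}\theta(\mathcal P)\le80\,\omega_\varepsilon(t/n)$, so a constant estimator suffices. This proves part 3, and with it the upper bound in part 2 and the first equivalence in part 1.

*The second equivalence in part 1.* Let $\delta=0$ and $\rho>R_{\varepsilon,0}(n,1-\tau)$, and take $p_*=\tau$.

If $\lfloor n/40\rfloor\ge2t$, the right side of (9) is at least $\tau/2$. Apply (8) with $r=640\rho$, $p_0=\tau/2$ and $w=80t/m$. The error exceeds $5760\rho+160\,\omega_\varepsilon(t/n)$ with probability at most $8\tau^2\le\tau$.

Otherwise $n<100t$. Then $\operatorname{diam}\theta(\mathcal P)\le200\,\omega_\varepsilon(t/n)$, and a constant estimator suffices. ∎

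### 6.8 Proof of Theorem 6

*A scalar comparison.* For $s>0$, set
$$A=2\sigma(\sigma/s)^{1/(\kappa-1)},\qquad\lambda=\frac14\min\Big\{\frac s{s^2+\sigma^2},\frac\varepsilon{s+A}\Big\}.$$
Let $\psi_s(h)$ be $\lambda$ times the projection of $h$ onto $[-s-A,s+A]$. This function is odd, nondecreasing and bounded by $\varepsilon/4$.

Let $\xi$ be centered with $\mathbb E|\xi|^\kappa\le\sigma^\kappa$. Then $\mathbb E(\xi-A)_+\le\sigma^\kappa/A^{\kappa-1}\le s/2$, so $\mathbb E\psi_s(s+\xi)\ge\lambda s/2$. Also $\mathbb E\psi_s(s+\xi)^2\le\lambda^2(s^2+\sigma^2)\le\lambda s/4$. Therefore
$$\mathbb Ee^{-\psi_s(s+\xi)}\le e^{-\lambda s/4}.\tag{10}$$
For $0<w\le\varepsilon$, let $s_w=\sigma\max\{\sqrt w,(w/\varepsilon)^{1-1/\kappa}\}$. If $s\ge s_w$, then
$$\frac{\lambda s}4=\frac1{16}\min\Big\{\frac1{1+\sigma^2/s^2},\ \frac\varepsilon{1+2(\sigma/s)^{\kappa/(\kappa-1)}}\Big\}\ge\frac w{48}.\tag{11}$$

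*Upper bound.* Round the base estimator to a countable dense set $\Theta$, moving it by at most $r/3$. Put $r_1=4r/3$. For $a,b\in\Theta$, let $s=\|b-a\|/2-r_1$. If $s\le0$, set $\varphi_{a,b}=0$. Otherwise choose a functional $v$ of norm $1$ with $v(b-a)=\|b-a\|$, and set
$$\varphi_{a,b}(z)=\psi_s\big(v(z-(a+b)/2)\big).$$
Use the standard tuning.

Let $\xi=v(X-\mu)$, and define
$$G=\{a:\|a-\mu\|\le r_1\},\qquad B=\{a:\|a-\mu\|>3r_1+2s_w\}.$$
If $a\in G$ and $s>0$, then $\varphi_{a,b}(X)\le-\psi_s(s-\xi)$. Hence (10), applied to $-\xi$, gives the first condition in (1).

If $a\in B$ and $b\in G$, then $s>s_w$ and $\varphi_{a,b}(X)\ge\psi_s(s+\xi)$. By (10) and (11), the second condition holds with $u=w/48$. Take $w=288t/m$ and apply Theorem 3.

*Lower bound.* We apply Lemma 1 to two standard pairs of distributions supported on a line (see [6]).

First, take the two laws that put masses $(1\pm\beta)/2$ on the points $\pm\sigma/2$, in either order. They belong to $\mathcal P_\kappa$, satisfy $\Delta_\varepsilon\le2\beta^2$, and have means $\sigma\beta$ apart.

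Second, take the point mass at $0$ and the law of $\sigma\gamma^{-1/\kappa}$ times a Bernoulli variable with parameter $\gamma$. They belong to $\mathcal P_\kappa$, satisfy $\Delta_\varepsilon\le2\varepsilon\gamma$, and have means $\sigma\gamma^{1-1/\kappa}$ apart.

Choose $\beta^2=t/(32n)$ and $\gamma=t/(32\varepsilon n)$. ∎

### 6.9 Proof of Theorem 7

Let $m=\lceil480t/(\alpha\min\{\alpha,\varepsilon\})\rceil$.

For densities, apply Theorem 4 to the convex model of all densities, with $r=\alpha$. By Example 1, $\omega_\varepsilon(60t/m)\le\alpha$.

For a loss $\ell$, put $\lambda=\min\{\alpha,\varepsilon\}/8$ and
$$\varphi_{a,b}(z)=\lambda\big(\ell(a,z)-\ell(b,z)-2\alpha\big).$$
Then $|\varphi_{a,b}|\le2\lambda\le\varepsilon/4$ and $\varphi_{a,b}^2\le\lambda\alpha/2$. Let $G$ be the set of outputs with error at most $\alpha$, and $B$ the set with error above $4\alpha$.

If $a\in G$, then $\mathbb E\varphi_{a,b}\le-\lambda\alpha$ for every $b$. If $a\in B$ and $b\in G$, then $\mathbb E\varphi_{a,b}\ge\lambda\alpha$. Hence (1) holds with $u=\lambda\alpha/2$. Since $mu\ge6t$, Theorem 3 applies. ∎

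### 6.10 Proof of Theorem 8

Set
$$L=\lceil\log(1/\delta)\rceil,\qquad n=K^4L,\qquad d=2n,\qquad\gamma=1/K,\qquad\tau=e^{-3\gamma n}.$$
Then $\tau\ge\delta^{5K^3}$ and $t/n=3/K$.

An observation is either a pair in $\{1,\dots,d\}\times\{\pm1\}$ or a sign vector in $\{\pm1\}^d$. For $s\in\{\pm1\}^d$, let $U_s$ be the uniform law on the pairs $(j,s_j)$. Under $P_s$, we observe $s$ itself with probability $\gamma$, and a draw from $U_s$ otherwise.

Let $\mathcal P$ be the convex hull of the laws $P_s$. Let $\theta(P)$ be the restriction of $P$ to pairs, divided by $1-\gamma$, with the $\ell_1$ norm. Assumption 1 holds, and $\theta(P_s)=U_s$.

*The modulus.* By the Cauchy–Schwarz inequality, $\|\theta(P)-\theta(Q)\|_1\le2\sqrt{2\Delta_1(P,Q)}$. Hence $\omega_1(t/n)\le5/\sqrt K$.

*Constant confidence.* Consider $(\gamma n)^{-1}\sum_iU_{X_i}$, where the sum runs over the observations that are sign vectors. This statistic is unbiased for $\theta(P)$. Each of its $2d$ coordinates has variance at most $1/(\gamma nd^2)$. Its Euclidean sensitivity is at most $D=\sqrt{2d}/(\gamma nd)$.

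For $\varepsilon<1$, adding independent Gaussian noise with standard deviation greater than $D\sqrt{2\log(1.25/\delta)}/\varepsilon$ to each coordinate gives an $(\varepsilon,\delta)$-DP estimator [14, Theorem A.1]. The standard deviation $4D\sqrt L$ thus gives $(1/2,\delta)$-privacy, and hence $(1,\delta)$-privacy. The expected $\ell_1$ error is at most
$$\frac2{\sqrt{\gamma n}}+8dD\sqrt L\le\frac{18}K .$$
By Markov's inequality, $R_{1,\delta}(n,1/2)\le36/K$.

*High confidence.* Draw $s$ uniformly and sample from $P_s$. With probability $(1-\gamma)^n\ge e^{-2\gamma n}$, no sign vector is observed. On this event at least $d/2$ indices $j$ are unseen, and their signs are independent and uniform given the data.

From an estimate $a$, guess $s_j$ to be a sign that maximizes $a(j,\cdot)$. Each wrong guess contributes at least $1/d$ to $\|a-U_s\|_1$. With conditional probability at least $1/2$, at least $d/4$ guesses are wrong. Hence every estimator has, for some $s$, error at least $1/4$ with probability at least $e^{-2\gamma n}/2>\tau$. ∎
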